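\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{{\mathcal G}}
\newcommand{\vin}{v_{\mathit{in}}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}

\begin{document}
\title{The Complexity of Fast Coverage in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly a tester can visit $n$ designated states of a
non-deterministic system and return to the initial state, when the system
plays against it. This is the asymmetric traveling salesman problem on a
finite game graph with non-negative edge costs. We prove an approximate
min-max theorem: within a factor $O(\log^4 n)$, the optimal cost equals the
largest weight of a \emph{barrier}, an obstruction that consists of a set
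of designated states with one number for each. Hence the problem, which we
show is PSPACE-complete, becomes coNP-complete when a suitable gap of
$O(\log^4 n)$ is allowed. Within the same factor, the system needs only a
number of memory states logarithmic in the size of the game. We also give a
deterministic polynomial-time tester whose cost against every behavior of
the system is $O(n^{1/3})$ times the worst-case optimum, although this
optimum is NP-hard to approximate within $n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

A test should reach its coverage goals, and it should reach them soon. For
a deterministic system whose goals are individual states, finding the
shortest complete test is the asymmetric traveling salesman problem. That
problem has good lower bounds, such as cycle covers, and good
approximation algorithms~\cite{FGM,STV}.

For a non-deterministic system, a test is a strategy in a game between the
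tester and the system. Chatterjee, de~Alfaro and Majumdar~\cite{CdAM} showed
that maximal coverage in such games is PSPACE-complete. It is only
coNP-complete if the game is \emph{controllably recurrent}, that is, if the
tester can always force a return to the initial state. The reason is that
low coverage then has a simple explanation: a small set in which the system
can keep the play. They left open the complexity of coverage \emph{in
bounded time} for these games. Behind that problem lies a structural
question: when every goal can be reached, what can make testing slow?

We answer this question, up to a polylogarithmic factor, for tests that
must visit $n$ given states and then return to the initial state. We call
the optimal worst-case cost of such a test the \emph{cover time}. The
obvious reason for a large cover time is a set $R$ of goals such that, from
each of them, it is expensive to force a visit to any other. A
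\emph{barrier} is such a set, with costs adjusted by a potential on $R$.
Our main result (Theorem~\ref{thm:minmax}) is that there is no other reason.
If $B$ is the largest weight of a barrier, then
\[
  B/3 \;\le\; \text{cover time} \;\le\; O(\log^4 n)\cdot B .
\]
A logarithmic loss is necessary even for deterministic systems.

For deterministic systems, barriers are dual to cycle covers, and a bound
of this kind follows from the algorithm of Frieze, Galbiati and
Maffioli~\cite{FGM}, which repeatedly contracts cycles. In a game there are
no fixed cycles to contract. The system chooses where each move ends, and
its choice may depend on the whole set of goals seen so far. Our proof
instead doubles the number of distinct goals that the tester can collect,
using moves that remain valid when a few goals are deleted.

We draw two consequences. First, the system can enforce the cover time,
within $O(\log^4 n)$, with logarithmically many memory states, whereas
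memoryless strategies can lose a factor $n/2$ (Theorem~\ref{thm:memory}).
Second, the cover time problem with a gap of $O(\log^4 n)$ is coNP-complete
(Theorem~\ref{thm:gap}). The exact problem is PSPACE-complete even in
controllably recurrent games, with or without the final return
(Theorem~\ref{thm:pspace}); this settles the problem left open
in~\cite{CdAM}.

We then turn to testers that run in polynomial time. The cover time is
NP-hard to approximate within $n^{1-\varepsilon}$, which might suggest that
the factor $O(n)$ obtained by visiting the goals in an arbitrary order is
nearly the best possible. It is not. We give a deterministic
polynomial-time tester that always finishes within $O(n^{1/3})$ times the
cover time (Theorem~\ref{thm:tester}). We do not know whether a
polynomial-time tester can achieve a polylogarithmic factor.

Coverage of individual states in games is well understood when time is not
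bounded. Whether all goals can be visited is decidable in polynomial
time~\cite{FH}, and whether the system can hold the coverage below a
threshold is NP-complete~\cite{WWSH}; see also~\cite{BFH}. Testing
strategies for non-deterministic systems were studied
in~\cite{Nachmanson,Cohen}. Related covering problems, with chance in place
of an adversary, were studied in~\cite{GHSS,NO,RZ}. For the cover time of
games, we know of no earlier min-max theorem, and of no polynomial-time
tester with a ratio $n^{1-\Omega(1)}$. Our proofs borrow several ideas: the
sampling argument of Clarkson and Shor~\cite{CS}, the halving recursion of
Chekuri and P\'al~\cite{CP}, a pruning step analogous to expander
pruning~\cite{SW}, and the monotone value iteration used for energy
games~\cite{Brim}.

\section{Definitions}

We define cover games, then the operator that describes a single move
between goals, and then barriers. We write $x^+=\max\set{x,0}$.
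Inequalities, maxima and minima of functions are pointwise.

\begin{definition}[Cover games]
A \emph{cover game} $\G=((V,E),(V_1,V_2),\vin,c,T)$ consists of:
\begin{enumerate}
\item a finite directed graph $(V,E)$ in which every vertex has a successor;
\item a partition of $V$ into the vertices $V_1$ of player~1 (the tester)
and the vertices $V_2$ of player~2 (the system);
\item an initial vertex $\vin$;
\item a non-negative integer cost $c(e)$ for each edge $e$, written in binary;
\item a set $T\subseteq V$ of $n\ge 2$ \emph{goals}, with $\vin\in T$.
\end{enumerate}
\end{definition}

\noindent{\bf Plays and strategies.}
A play starts at $\vin$, and the owner of the current vertex chooses the
next edge. A strategy makes this choice as a function of the history. A
strategy has \emph{$m$ memory states} if its choice depends only on the
current vertex and on a state from a set of size $m$, which is updated as a
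function of the old state and the edge taken. It is \emph{memoryless} if
$m=1$.

\medskip\noindent{\bf The cover time.}
A \emph{tour} is a finite path from $\vin$ to $\vin$ that contains every
goal. The \emph{cover time} $\Cov$ is the least $k$ such that player~1 can
ensure that the play begins with a tour of cost at most $k$. We assume
throughout that $\Cov$ is finite. With unit costs, and without the final
return to $\vin$, deciding whether $\Cov\le k$ is the coverage in bounded
time problem of~\cite{CdAM}, in the case where each proposition labels one
vertex and all propositions must be seen.

Let $d(u,v)$ be the least cost within which player~1 can force the play
from $u$ to $v$, and let $D=\max_{u,v\in T}d(u,v)$. An optimal covering
strategy shows that $d(\vin,t)\le\Cov$ and $d(t,\vin)\le\Cov$ for every goal
$t$. Since $d$ satisfies the triangle inequality, $D\le 2\,\Cov$.

\medskip\noindent{\bf Moves with a final reward.}
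Let $R\subseteq T$, and let $g$ be a real function defined on $R$ or on a
superset of it. In the \emph{move to $R$ with reward $g$}, player~1 must
eventually stop the play at a vertex $r\in R$, possibly after zero steps.
The payoff is $g(r)$ minus the cost of the path. Let $A_Rg(v)$ be the
largest payoff that player~1 can ensure from $v$; it is $-\infty$ if
player~1 cannot force a visit to $R$. The operator $A_R$ is monotone in $R$
and in $g$, and it commutes with adding a constant.

This is a shortest-path game with non-negative costs, and a version of
Dijkstra's algorithm solves it in polynomial time~\cite{Khachiyan}. The
algorithm gives an optimal strategy for player~1 that stops within $|V|$
steps. At each vertex $v\in V_2$, player~2 can choose a successor $v'$ that
minimizes $A_Rg(v')-c(v,v')$. Under this memoryless strategy the quantity
\begin{equation}\label{eq:resist}
  A_Rg(\text{current vertex})-(\text{cost so far})
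\end{equation}
never increases, whatever player~1 does. We say that player~2
\emph{resists} $A_Rg$.

\begin{definition}[Barriers]
For $R\subseteq T$ and $g:R\to\reals$, the \emph{loss} of $t\in R$ is
\[
  \ell_{R,g}(t)=g(t)-A_{R\setminus\set{t}}\,g(t).
\]
The pair $(R,g)$ is a \emph{barrier} if $|R|\ge2$ and all its losses are
non-negative. Its \emph{weight} is $\sum_{t\in R}\ell_{R,g}(t)$. We write
$B$ for the supremum of the weights of barriers.
\end{definition}

For $g=0$, the loss of $t$ is the cost of forcing the play from $t$ to the
rest of $R$. If player~2 has no choices, then by linear programming duality
the largest weight of a barrier on $R$ is the least cost of a cycle cover
of $R$ under $d$.

\section{A Min-Max Theorem for the Cover Time}

In this section we prove the following theorem.
Subsection~\ref{sec:lower} gives the lower bound.
Subsection~\ref{sec:robust} constructs robust moves, and
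Subsection~\ref{sec:upper} uses them for the upper bound.
Subsection~\ref{sec:memory} applies the theorem to the memory of the system.

\begin{theorem}\label{thm:minmax}
There is an absolute constant $C$ such that every cover game satisfies
\[
  B/3\;\le\;\Cov\;\le\;C\,(\log_2 n)^4\,B .
\]
\end{theorem}

\subsection{Barriers}\label{sec:lower}

\begin{lemma}\label{lem:basic}
The following assertions hold.
\begin{enumerate}
\item $D\le B$.
\item In a barrier, any two values of $g$ differ by at most $D$, and every
loss is at most $2D$.
\item Some barrier of weight $B$ has $g:R\to\set{0,1,\ldots,D}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take the assertions in order.
\begin{enumerate}
\item For distinct goals $u,v$, let $R=\set{u,v}$, $g(u)=0$ and
$g(v)=d(u,v)$. The losses are $0$ and $d(u,v)+d(v,u)$.

\item For distinct $t,t'\in R$ we have $A_{R\setminus\set t}g(t)\ge g(t')-D$,
and so
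\begin{equation}\label{eq:lossbound}
  0\le\ell_{R,g}(t)\le g(t)-g(t')+D .
\end{equation}
Both claims follow.

\item Given a barrier, choose $\theta$ uniformly in $[0,1)$ and replace $g$
by $\lfloor g+\theta\rfloor$. Since costs are integers,
$A_{R'}\lfloor g+\theta\rfloor=\lfloor A_{R'}g+\theta\rfloor$ for every
$R'\subseteq R$. Thus each loss stays non-negative and keeps its value in
expectation. So $g$ can be made integral without decreasing the weight.
After subtracting its minimum it has the stated range, and there are
finitely many such barriers. \qedhere
\end{enumerate}
\end{proof}

Let $(R,g)$ be a barrier and $R'\subseteq R$. A strategy of player~2
\emph{guards} $R'$ if, in every play consistent with it, each segment from
a goal $t\in R'$ to a different goal $t'\in R'$, with no vertex of $R'$ in
between, costs at least $\ell_{R,g}(t)+g(t')-g(t)$.

\begin{lemma}\label{lem:guard}
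If a strategy guards $R'$ and $|R'|\ge2$, then every tour consistent with
it costs at least $\sum_{t\in R'}\ell_{R,g}(t)-D$. Moreover, $B\le3\,\Cov$.
\end{lemma}
\begin{proof}
Let $t_0,\ldots,t_m$ be the visits of the tour to $R'$, with consecutive
repetitions merged. Every goal of $R'$ occurs in this list. Summing over
the segments, the tour costs at least
\[
  \sum_{i<m}\ell_{R,g}(t_i)+g(t_m)-g(t_0).
\]
If $t_m=t_0$, this is at least the total loss of $R'$, because losses are
non-negative. Otherwise $g(t_m)-g(t_0)\ge\ell_{R,g}(t_m)-D$
by~\eqref{eq:lossbound}. The first claim follows in both cases.

Now take a barrier of weight $B$. Let player~2 resist
$A_{R\setminus\set t}g$, where $t$ is the goal of $R$ visited last.
By~\eqref{eq:resist} this strategy guards $R$. Hence
$B\le\Cov+D\le3\,\Cov$.
\end{proof}

\subsection{Robust moves}\label{sec:robust}

If all barriers are light, then in any set of goals most members can move
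cheaply to another member, whatever the reward function is.

\begin{lemma}\label{lem:sum}
For every $\beta\ge B$, every $R\subseteq T$ and every $g:R\to\reals$,
\[
  \sum_{t\in R}\min\set{\ell_{R,g}(t)^+,\beta}\le\beta .
\]
\end{lemma}
\begin{proof}
Let $R^+$ be the set of goals with positive loss. If $|R^+|\le1$, the claim
is immediate. Otherwise, replacing $R$ by $R^+$ can only increase the
losses of these goals. So $(R^+,g)$ is a barrier, and the sum is at most
$B$.
\end{proof}

A tester needs more than this, since it must also avoid the goals it has
just visited. The next lemma gives a lower bound on the value of a move
that survives the deletion of any $b$ goals. The total loss grows only by a
factor $O(b)$.

\begin{lemma}\label{lem:robust}
For each integer $b\ge1$ and each $U\subseteq T$ there is an operator
$M_b^U$, which maps $g:T\to\reals$ to a function
$M_b^Ug:T\to\reals\cup\set{-\infty}$, with the following properties.
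\begin{enumerate}
\item It is monotone in $U$ and in $g$, and commutes with adding a
constant. For rational $g$ it is computable in time polynomial in $b$ and
in the sizes of $\G$ and $g$.
\item For every $t\in T$ and every $Z\subseteq T$ with $|Z|\le b$, we have
$M_b^Ug(t)\le A_{U\setminus Z}\,g(t)$.
\item For every $\beta\ge B$, we have
$\sum_{t\in U}\min\set{(g(t)-M_b^Ug(t))^+,\beta}\le12\,b\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the least prime with $p\ge\max\set{n,3b}$, and identify $T$ with
a subset of $\set{0,\ldots,p-1}$. Let $r=\lfloor p/(3b)\rfloor$ and
$\rho=r/p$, so that $1/(6b)\le\rho\le1/(3b)$. For $(x,y)$ uniform in
$\set{0,\ldots,p-1}^2$, let
\[
  R=\set{t\in T\mid (xt+y)\bmod p<r}.
\]
The events $t\in R$ have probability $\rho$ and are pairwise independent.
For a goal $t$, there are $rp$ pairs $(x,y)$ with $t\in R$. List the
corresponding values $A_{(R\cap U)\setminus\set t}\,g(t)$, and let
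$M_b^Ug(t)$ be the $\lceil rp/2\rceil$-th largest. At least half of the
listed values are at least $M_b^Ug(t)$, and at least half are at most
$M_b^Ug(t)$.
\begin{enumerate}
\item These properties are inherited from the operators $A$.

\item Given $t\in R$, the probability that $R$ meets $Z\setminus\set t$ is
at most $b\rho\le1/3$. So some $R$ that contains $t$ avoids
$Z\setminus\set t$ and has listed value at least $M_b^Ug(t)$. For this $R$
we have $(R\cap U)\setminus\set t\subseteq U\setminus Z$, and the claim
follows by monotonicity.

\item For $t\in U$, the choice of a median gives
\[
  \min\set{(g(t)-M_b^Ug(t))^+,\beta}\le
  2\,\mathbb{E}\bigl[\min\set{\ell_{R\cap U,g}(t)^+,\beta}\bigm| t\in R\bigr].
\]
By Lemma~\ref{lem:sum}, the sum of the right-hand sides over $t\in U$ is
\[
  \frac2\rho\;\mathbb{E}\sum_{t\in R\cap U}\min\set{\ell_{R\cap U,g}(t)^+,\beta}
  \le\frac{2\beta}{\rho}\le12\,b\beta .\qedhere
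\]
\end{enumerate}
\end{proof}

\subsection{The upper bound}\label{sec:upper}

If $B=0$, then $D=0$ and $\Cov=0$. So assume $B>0$. Fix a non-empty set
$U_0\subseteq T$, and put
\[
  u=|U_0|,\qquad q=3\lceil\log_2n\rceil,\qquad \beta=2B,\qquad
  \lambda=12q^3\beta/u .
\]
We show that player~1 can visit some goals of $U_0$ at an average cost of
at most $\lambda$ each.

\medskip\noindent{\bf Collection games.}
Let $U\subseteq U_0$, $k\ge1$ and $g:T\to\reals$. The \emph{collection game}
$(U,k,g)$ starts at a goal. Whenever the play is at a goal of $U$ that has
not been collected, including at the start, player~1 may collect it and
receive $\lambda$. At most $k$ goals may be collected. Player~1 pays the
edge costs, and must eventually stop at some goal $t'$ and receive $g(t')$.
This is a finite shortest-path game once the collected set is made part of
the position, so optimal strategies exist.

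Let $P_k^Ug(t)$ be the minimum of $g(t)+k\lambda$ and the value of this game
from $t$. Then $P_k^Ug$ is monotone in $U$. Since player~1 can stop at
once, $g\le P_k^Ug\le g+k\lambda$. The worst total shortfall from the upper
bound is
\[
  \Delta_k=\sup_{U\subseteq U_0,\ g}\ \sum_{t\in U}
  \bigl(g(t)+k\lambda-P_k^Ug(t)\bigr).
\]
Player~1 can collect the starting goal and stop, so $\Delta_1=0$.

\begin{lemma}\label{lem:double}
If $k\lambda\le\beta$, then $\Delta_{2k}\le2\Delta_k+3uk\lambda/q$.
\end{lemma}
\begin{proof}
Fix $U\subseteq U_0$ and $g$, and write $H=k\lambda$. Player~1 will play two
collection games in a row. The difficulty is that the first may use up
goals that the second needs. We therefore prune $U$ so that $k$ deletions
can harm only a few starting points of the second game, and we avoid those
starting points by a robust move.
\begin{enumerate}
\item \emph{Pruning.} Choose $U'\subseteq U$ to minimize
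\[
  \sum_{t\in U}P_k^{U'}g(t)+qH\,|U\setminus U'| ,
\]
and let $g_1=P_k^{U'}g$. Comparing $U'$ with $U$ gives
$qH|U\setminus U'|\le uH$, so $|U\setminus U'|\le u/q$. Each pruned goal has
shortfall at most $H$, and hence
\begin{equation}\label{eq:g1}
  \sum_{t\in U}\bigl(g(t)+H-g_1(t)\bigr)\le\Delta_k+uH/q .
\end{equation}
Let $S$ be any set of at most $k$ goals. Comparing $U'$ with
$U'\setminus S$ gives
\[
  \sum_{t\in U}\bigl(g_1(t)-P_k^{U'\setminus S}g(t)\bigr)\le qHk .
\]
The terms are non-negative. So the set $Z_S$ of goals $t\in U$ whose term
exceeds $H/q$ has size at most $b=q^2k$.

\item \emph{The strategy.} Let
\[
  g_2=\max\set{\,g,\ M_b^Ug_1-H/q\,}.
\]
In the game $(U,2k,g)$, player~1 first plays $(U,k,g_2)$ optimally. Suppose
this ends at $t'$ with collected set $S$. If $g_2(t')=g(t')$, player~1
stops. Otherwise player~1 makes the optimal move to $U\setminus Z_S$ with
reward $g_1$, and then plays $(U'\setminus S,k,g)$ optimally. By
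Lemma~\ref{lem:robust}(2) and the definition of $Z_S$, this continuation
earns at least $M_b^Ug_1(t')-H/q=g_2(t')$. No goal is collected twice.
Therefore
\begin{equation}\label{eq:compose}
  P_{2k}^Ug\ge\min\set{\,g+2H,\ P_k^Ug_2\,}.
\end{equation}

\item \emph{The shortfall.} From~\eqref{eq:compose},
\[
  g+2H-P_{2k}^Ug\le\bigl(g_2+H-P_k^Ug_2\bigr)+(g+H-g_2)^+ .
\]
The first term on the right sums over $U$ to at most $\Delta_k$. The second
term is at most $H\le\beta$, because $g_2\ge g$. Using the other lower
bound on $g_2$ as well, we get
\[
  (g+H-g_2)^+\le(g+H-g_1)+\min\set{(g_1-M_b^Ug_1)^+,\beta}+H/q .
\]
By~\eqref{eq:g1} and Lemma~\ref{lem:robust}(3), this sums over $U$ to at
most $\Delta_k+2uH/q+12q^2k\beta$. Finally, $12q^2k\beta=uH/q$ by the choice
of $\lambda$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
The lower bound is in Lemma~\ref{lem:guard}. For the upper bound, let
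$k=2^j$, with $j\ge0$, be the least power of two such that $k\lambda>\beta$.
Since $\beta/\lambda\le n/2$, we have $j\le\log_2n$. By
Lemma~\ref{lem:double}, each of the $j$ doublings increases the ratio
$\Delta_k/(uk\lambda)$ by at most $3/(2q)$. Hence $\Delta_k\le uk\lambda/2$.

Take $U=U_0$ and $g=0$. Some $t\in U_0$ then has
$P_k^{U_0}g(t)\ge k\lambda/2>B\ge D$. From any goal, player~1 can go to $t$
and play $(U_0,k,0)$ optimally, and the combined payoff is positive. So
this \emph{stage} collects some number $a\ge1$ of goals of $U_0$, ends at a
goal, and costs at most
\[
  a\lambda=24q^3B\,\frac au\le
  24q^3B\Bigl(\frac1u+\frac1{u-1}+\cdots+\frac1{u-a+1}\Bigr).
\]
Player~1 repeats such stages, each time with $U_0$ the set of goals not yet
collected, and then returns to $\vin$. The total cost is at most
$24q^3(1+\ln n)B+D=O(\log^4n)\,B$.
\end{proof}

\noindent{\bf A logarithmic loss is necessary.}
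Take a complete binary tree, owned by player~1, whose $n$ leaves are the
goals. The edge above a subtree with $2^i$ leaves costs $2^i$ in each
direction. Then $\Cov=2n\log_2n$. Let $(R,g)$ be a barrier. For $t\in R$,
let $n_t$ be the number of leaves of the largest subtree that meets $R$
exactly in $t$. Some other $t'\in R$ has $d(t,t')=d(t',t)\le4n_t$, and so
\[
  \ell_{R,g}(t)\le\ell_{R,g}(t)+\ell_{R,g}(t')\le d(t,t')+d(t',t)\le8n_t .
\]
These subtrees are disjoint. Hence $B\le8n$ and $\Cov\ge\frac14B\log_2n$.

\subsection{The memory of the system}\label{sec:memory}

The strategy in Lemma~\ref{lem:guard} remembers one goal. By giving up a
random half of the barrier, the system can remember much less.

\begin{theorem}\label{thm:memory}
In every cover game, player~2 has a strategy with at most
$\lceil\log_2|V|\rceil+2$ memory states against which every tour costs at
least $B/8=\Omega(\Cov/\log^4n)$. On the other hand, for every $n\ge2$ there
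is a game with $\Cov=n$ in which each memoryless strategy of player~2 admits
a tour of cost at most $2$.
\end{theorem}
\begin{proof}
We prove the two claims separately.
\begin{enumerate}
\item \emph{Logarithmic memory suffices.} Suppose first that $B\le4D$. By
the triangle inequality, some goal $t$ has $d(\vin,t)\ge D/2$ or
$d(t,\vin)\ge D/2$. Player~2 resists $A_{\set t}0$ or $A_{\set{\vin}}0$,
respectively, and every tour costs at least $D/2\ge B/8$.

Now let $B>4D$, and let $(R,g)$ be a barrier of weight $B$. Let $R'$ be a
uniformly random subset of $R$. Put $h_t=A_{R\setminus\set t}g$ for
$t\in R$, put $h_\bot=A_{R'}g$, and for $v\in V$ let
\[
  K(v)=\set{t\in R\mid h_t(v)<h_\bot(v)}.
\]
If $t\in R\setminus R'$, then $h_\bot\le h_t$. So $K(v)\subseteq R'$. Also,
$K(v)$ is an initial segment of $R$ in increasing order of $h_t(v)$, and
this order does not depend on $R'$. Thus, for $m=\lceil\log_2|V|\rceil+2$,
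the probability that $|K(v)|\ge m$ is at most $2^{-m}\le1/(4|V|)$. By
symmetry, $R'$ has total loss at least $B/2$ with probability at least
$1/2$. So we can fix $R'$ with total loss at least $B/2$ and with
$|K(v)|<m$ for all $v$. Every loss is at most $2D<B/2$, so $|R'|\ge2$.

At a vertex $v$, player~2 is in a mode $\mu\in K(v)\cup\set\bot$ and resists
$h_\mu$. The mode is initially $\bot$. On arrival at a vertex $v$, including
at the start, it is updated in two steps: if $v\in R'$, set $\mu=v$; then,
if $\mu\notin K(v)$, set $\mu=\bot$. Storing the position of $\mu$ in
$K(v)\cup\set\bot$ takes at most $m$ memory states.

The second update step never increases $h_\mu(v)$. Consider a segment from
$t\in R'$ to a different $t'\in R'$, with no vertex of $R'$ in between.
By~\eqref{eq:resist}, the value of $h_\mu$ at the current vertex, minus the
cost since $t$, stays at most $h_t(t)=g(t)-\ell_{R,g}(t)$. On arrival at
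$t'$, before the update, $\mu$ is $t$ or $\bot$, and so
$h_\mu(t')\ge g(t')$. Hence the strategy guards $R'$. By
Lemma~\ref{lem:guard}, every tour costs at least $B/2-D\ge B/4$.

\item \emph{Memoryless strategies do not suffice.} Take $n$ goals, owned by
player~1, with an edge of cost $1$ from each goal to each other goal. For
each pair of goals add a vertex of player~2, joined to both goals in both
directions by edges of cost $0$. If player~2 always sends the play back to
where it came from, every change of goal costs $1$. So $\Cov=n$. A
memoryless strategy instead selects one goal of each pair, and so defines a
tournament of free moves. Every tournament has a Hamiltonian path. Going to
the start of this path, following it and returning costs at most $2$.
\qedhere
\end{enumerate}
\end{proof}

\section{The Complexity of the Cover Time Problem}

We study the complexity of computing the cover time in
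Subsection~\ref{sec:value}, and the complexity of playing well in
Subsection~\ref{sec:tester}.

\subsection{Computing the cover time}\label{sec:value}

\begin{theorem}\label{thm:pspace}
Deciding whether $\Cov\le k$ is PSPACE-complete. It is PSPACE-hard for
controllably recurrent games with unit costs, whether or not the final
return to $\vin$ is required.
\end{theorem}
\begin{proof}
We show membership and then hardness.
\begin{enumerate}
\item \emph{In PSPACE.} Add the set of visited goals to the position. This
gives a shortest-path game, in which player~1 has an optimal strategy that
never repeats a position. The visited set only grows, so this strategy
finishes within $n|V|$ steps. An alternating polynomial-time machine can
simulate that many steps.

\item \emph{PSPACE-hardness.} Let $\Phi=Q_1x_1\cdots Q_rx_r.\,\varphi$ be a
quantified Boolean formula, where $\varphi$ is a non-empty conjunction of
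non-empty clauses. The goals are $a_1,\ldots,a_{r+1}$, $b_1,\ldots,b_{r+1}$,
the $2r$ literals, and a goal $z$. We let $\vin=a_1$. A \emph{link} is a path
of two edges through a fresh vertex. There are links
\begin{itemize}
\item from each of $a_i,b_i$ to each of $x_i,\neg x_i$, for $i\le r$;
\item from each of $x_i,\neg x_i$ to each of $a_{i+1},b_{i+1}$, for $i\le r$;
\item from $b_i$ to $z$, for $i\le r$, and from $b_{r+1}$ to $b_1$.
\end{itemize}
For each clause there is a vertex with an edge from $a_{r+1}$ and with edges
to the negations of the literals of the clause. A path of three edges leads
from $z$ to $a_1$. Player~2 owns $a_{r+1}$ and each $a_i$ with $Q_i=\forall$.
Player~1 owns all other vertices. From every vertex, player~1 can force the
play to $z$ and then to $a_1$, so the game is controllably recurrent.
Player~1 can also force a visit to each goal from $a_1$, so $\Cov$ is finite.

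Call a play \emph{perfect} if it visits all goals before it repeats one.
The last of these goals must be $z$, since $z$ leads only to $a_1$. A play
is perfect exactly when it sees all goals within $2(n-1)$ steps, and exactly
when it completes a tour within $2(n-1)+3$ steps. We show that player~1 can
force a perfect play if and only if $\Phi$ is true.

Suppose $\Phi$ is true. Player~1 passes through $a_1,\ldots,a_{r+1}$ and
chooses literals so that the visited literals satisfy $\varphi$. Player~2
chooses a clause. Player~1 takes a true literal of that clause, say on the
variable $x_i$, and moves to its negation. Player~1 then passes through
$b_{i+1},\ldots,b_{r+1},b_1,\ldots,b_i$, using the remaining literals, and
ends at $z$. This play is perfect.

Conversely, fix a strategy that forces a perfect play. Consider the first
pass, up to the first visit to $a_{r+1}$ or $b_{r+1}$. It visits one literal
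of each variable. If $Q_i=\forall$, this pass must use $a_i$. Otherwise
$a_i$ is visited later, and player~2 then repeats the literal already seen.
The pass must also end at $a_{r+1}$. Otherwise the play continues from
$b_1$, reaches $a_{r+1}$ only after all literals have been seen, and repeats
a literal before reaching $z$. Finally, whichever clause player~2 chooses at
$a_{r+1}$, the negation of one of its literals is unvisited. So the first
pass satisfies $\varphi$, whatever values player~2 gives to the universal
variables. Hence $\Phi$ is true. \qedhere
\end{enumerate}
\end{proof}

Together with the PSPACE upper bound of~\cite{CdAM}, this shows that
coverage in bounded time is PSPACE-complete for controllably recurrent
labeled game graphs.

\medskip\noindent{\bf The gap problem.}
In the \emph{$\gamma$-gap problem} we are given $\G$ and $k$. The answer must
be ``Yes'' if $\Cov\le k$, and ``No'' if $\Cov>\gamma k$.

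\begin{theorem}\label{thm:gap}
For $\gamma=3C(\log_2n)^4$, with $C$ as in Theorem~\ref{thm:minmax}, the
$\gamma$-gap problem is coNP-complete. For every fixed
$0<\varepsilon<1$ it remains coNP-hard with $\gamma=n^{1-\varepsilon}$, even
for controllably recurrent games with unit costs.
\end{theorem}
\begin{proof}
We again show membership and then hardness.
\begin{enumerate}
\item \emph{In coNP.} By Theorem~\ref{thm:minmax}, $B\le3k$ in a ``Yes''
instance and $B>3k$ in a ``No'' instance. So a barrier of weight more than
$3k$ certifies the answer ``No''. By Lemma~\ref{lem:basic}(3) it can be
chosen of polynomial size. It is checked by solving at most $n$
shortest-path games.

\item \emph{coNP-hardness.} We add slow routes to the vertex cover game
of~\cite{CdAM}. Take an undirected graph with $N$ vertices and independence
number $\alpha$. The goals are its vertices and a new vertex $\vin$ of
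player~1. For each edge $\set{v,w}$ there is a vertex of player~2, with an
edge from $\vin$ and edges to $v$ and $w$. Each vertex $v$ of the graph has
an edge to $\vin$, and a private path of $N$ edges leads from $\vin$ to $v$.

Player~2 can always avoid a fixed maximum independent set, so
$\Cov\ge N\alpha$. Player~1 can choose edges with two unvisited endpoints
for as long as there are any, and then use the private paths for the at
most $\alpha$ remaining goals. So $\Cov\le3N+(N+1)\alpha\le5N\alpha$. For
every fixed $\delta>0$ it is NP-hard to distinguish
$\alpha\ge N^{1-\delta}$ from $\alpha\le N^\delta$~\cite{Zuckerman}. Taking
$\delta<\varepsilon/2$ and $k=\lfloor5N^{1+\delta}\rfloor$ proves the claim.
\qedhere
\end{enumerate}
\end{proof}

\subsection{A polynomial-time tester}\label{sec:tester}

The strategy of Subsection~\ref{sec:upper} is not efficient: it uses exact
values of collection games, and a minimization over all sets of goals. We
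now give an efficient strategy with a weaker guarantee. A
\emph{polynomial-time tester} is an algorithm that reads $\G$, plays as
player~1 while observing the moves of player~2, and completes a tour in
total time polynomial in the size of $\G$.

\begin{theorem}\label{thm:tester}
There is a deterministic polynomial-time tester that, in every cover game
and against every strategy of player~2, completes a tour of cost
$O(n^{1/3})\,B$, and hence of cost $O(n^{1/3})\,\Cov$.
\end{theorem}

The tester follows a potential that is computed as if goals could be
collected again in later rounds. The potential therefore falls as goals are
used up. We charge the resulting loss of the tester to the total fall of
the potential, which is bounded.

\medskip\noindent{\bf Phases.}
If $D=0$, the tester visits the goals in any order at no cost. Otherwise it
maintains the set $U$ of goals not yet collected, and an estimate $\beta$ of
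$B$. Initially $U=T$ and $\beta=D$, and $\beta$ never decreases. Once
$|U|<10^4$ between phases, the tester visits the remaining goals one by one
and returns, at cost at most $10^4D$. Until then it works in phases. At the
start of a phase it fixes
\[
  u=|U|,\qquad k=\lceil u^{1/3}\rceil,\qquad\lambda=300k\beta/u .
\]
Since $u\ge10^4$, we have $k\ge4$, $k^2<u/2$ and $\lambda\le\beta$.

\medskip\noindent{\bf Potentials.}
For the current set $U$, define three operators on functions $g:T\to\reals$:
\begin{align*}
  S_Ug&=\max\set{\,g,\ \lambda+M_k^Ug\,},\\
  J_Ug&=\max\set{\,g-2\beta,\ M_{k^2}^Ug\,},\\
  F_Ug&=\bigl\lfloor A_T\,S_U^k\,J_U\,g-k\lambda/2\bigr\rfloor_\lambda .
\end{align*}
Here $S_U^k$ is the $k$-fold composition of $S_U$, and
$\lfloor\cdot\rfloor_\lambda$ rounds down to a multiple of $\lambda$. The
operator $F_U$ describes one round: a move to any goal, at most $k$ steps
that collect a goal, and a final jump. It is monotone in $U$ and in $g$, and
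commutes with adding multiples of $\lambda$. A \emph{potential for $U$} is a
function $g$ on $T$ whose values are multiples of $\lambda$ in $[-2\beta,0]$
and that satisfies $g\le F_Ug$.

\begin{lemma}\label{lem:potential}
Within a phase, the following assertions hold.
\begin{enumerate}
\item In polynomial time one can either find that $U$ has no potential, or
compute a greatest potential $g_U$. If $U'\subseteq U$ has a potential, then
$g_{U'}\le g_U$.
\item If $\beta\ge B$ and $|U|\ge u/2$, then $U$ has a potential.
\end{enumerate}
\end{lemma}
\begin{proof}
We take the assertions in order.
\begin{enumerate}
\item Start with $g=0$ and repeatedly replace $g$ by $\min\set{g,F_Ug}$. By
monotonicity, every potential stays below $g$. So if a value falls below
$-2\beta$, there is no potential. If $g$ stabilizes first, it is the greatest
potential. Each change lowers a value by at least $\lambda$, so there are
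$O(n\beta/\lambda)=O(n^2)$ iterations. A potential for $U'\subseteq U$ is
also a potential for $U$, which gives the last claim.

\item For every $g$ we have
\[
  g+\lambda-S_Ug\le\min\set{(g-M_k^Ug)^+,\beta},\qquad
  g-J_Ug\le\min\set{(g-M_{k^2}^Ug)^+,2\beta}.
\]
By Lemma~\ref{lem:robust}(3), each application of $S_U$ increases the sum of
the values on $U$ by at least $|U|\lambda-12k\beta$, and $J_U$ decreases this
sum by at most $24k^2\beta$. The operator $A_T$ decreases no value. So, for
every $g$,
\[
  \sum_{t\in U}\bigl(F_Ug(t)-g(t)\bigr)
  \ge|U|\Bigl(\frac k2-1\Bigr)\lambda-36k^2\beta
  \ge\frac{uk\lambda}{8}-36k^2\beta=\frac32k^2\beta .
\]
Let $f_0=0$ and $f_{i+1}=F_Uf_i$. It follows that $\max_Tf_i$ tends to
infinity. For every $h$, the values of $A_Th$ on $T$ lie between
$\max_Th-D$ and $\max_Th$. Hence any two values of $f_i$ differ by at most
$D+\lambda\le2\beta$. Consequently $f_N\ge0$ for some $N\ge1$.

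Let $f=\max\set{f_0,\ldots,f_{N-1}}$. By monotonicity,
$F_Uf\ge\max\set{f_1,\ldots,f_N}\ge f$. The values of $f$ are multiples of
$\lambda$, and any two of them differ by at most $2\beta$. So $f-\max_Tf$ is
a potential. \qedhere
\end{enumerate}
\end{proof}

\noindent{\bf Rounds.}
If $U$ has no potential at the start of a phase, the phase \emph{fails} at
once. Otherwise the tester plays rounds. A round starts at a goal $t_0$,
with $g=g_U$. Put $h_i=S_U^iJ_Ug$ for $0\le i\le k$. The set $X$ of goals
collected in the round is initially empty.
\begin{enumerate}
\item Make the optimal move to $T$ with reward $h_k$.

\item For $i=k,\ldots,1$, let $t$ be the current goal. If
$h_i(t)=h_{i-1}(t)$, do nothing. Otherwise make the optimal move to
$U\setminus X$ with reward $h_{i-1}$, and add the goal reached to $X$. Let
$t_1$ be the current goal after these $k$ steps.

\item Let $U'=U\setminus X$. If $|U'|<u/2$, the phase ends and
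\emph{succeeds}. Otherwise, if $U'$ has no potential, the phase ends and
\emph{fails}.

\item If the phase has not ended, let $g'=g_{U'}$, and let $Z$ consist of
the $k^2$ goals of $U$ at which $g-g'$ is largest. If
$J_Ug(t_1)=g(t_1)-2\beta$, stay at $t_1$. Otherwise make the optimal move to
$U\setminus Z$ with reward $g$. Let $t_2$ be the resulting goal.
\end{enumerate}
At the end of every round, including the last one of a phase, $U$ is
replaced by $U'$. After a failed phase, $\beta$ is doubled.

\begin{lemma}\label{lem:phase}
Against every strategy of player~2, a phase costs at most $304k\beta$ and
has $O(u)$ rounds.
\end{lemma}
\begin{proof}
When a move is made in step~2, we have $h_i(t)=\lambda+M_k^Uh_{i-1}(t)$ and
$|X|\le k$. By Lemma~\ref{lem:robust}(2), the move has payoff at least
$h_i(t)-\lambda$. Summing over steps~1 and~2, their cost $\cost_1$ satisfies
\begin{equation}\label{eq:firstpart}
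  \lambda|X|+J_Ug(t_1)-\cost_1\ \ge\ A_Th_k(t_0)\ \ge\ g(t_0)+k\lambda/2 ,
\end{equation}
where the last inequality holds because $g\le F_Ug$.

Suppose step~4 is carried out, at cost $\cost_2$. Let $\delta$ be the largest
value of $g-g'$ on $U\setminus Z$. By Lemma~\ref{lem:potential}(1),
$g-g'\ge0$. The choice of $Z$ therefore gives
\begin{equation}\label{eq:volume}
  0\le k^2\delta\le\sum_{t\in U}\bigl(g(t)-g'(t)\bigr).
\end{equation}
We claim that $g'(t_2)-\cost_2\ge J_Ug(t_1)-\delta$. If the tester stays,
this holds because $g'(t_1)\ge-2\beta\ge g(t_1)-2\beta$. If it moves, then
$g(t_2)-\cost_2\ge M_{k^2}^Ug(t_1)=J_Ug(t_1)$ by Lemma~\ref{lem:robust}(2),
and $g'(t_2)\ge g(t_2)-\delta$. Combining the claim with~\eqref{eq:firstpart},
every round except the last satisfies
\[
  \cost_1+\cost_2+k\lambda/2\le\lambda|X|+g'(t_2)-g(t_0)+\delta .
\]
For the last round, \eqref{eq:firstpart} and $J_Ug\le0$ give
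$\cost_1+k\lambda/2\le\lambda|X|-g(t_0)$.

Sum these inequalities over the first $m$ rounds of the phase. The sets $X$
are disjoint, so the terms $\lambda|X|$ contribute at most
$\lambda u=300k\beta$. The potential terms telescope to at most $2\beta$. At
each of the $u$ goals initially in $U$, the potential falls by at most
$2\beta$ during the phase. So by~\eqref{eq:volume}, the terms $\delta$
contribute at most $2\beta u/k^2\le2k\beta$. Hence
\[
  (\text{cost of the first $m$ rounds})+mk\lambda/2\le304k\beta .
\]
This bounds the cost, and gives $m\le608\beta/\lambda=O(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
Initially $\beta=D\le B$. By Lemma~\ref{lem:potential}(2), a phase can fail
only when $\beta<B$. So $\beta\le2B$ throughout, and the values of $\beta$ in
the failed phases sum to at most $2B$. By Lemma~\ref{lem:phase}, the failed
phases cost $O(n^{1/3})B$ in total. Each successful phase at least halves
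$|U|$, so the successful phases cost
$\sum_{i\ge0}O((n/2^i)^{1/3})B=O(n^{1/3})B$. The final visits cost $O(D)$.
Lemma~\ref{lem:guard} gives $B\le3\,\Cov$.

By Lemma~\ref{lem:basic}(2), $B\le2nD$, so there are $O(\log n)$ phases. Each
has $O(n)$ rounds. Within a phase, all finite values of the functions used
are multiples of $1/u$ and have polynomial size. By
Lemmas~\ref{lem:robust}(1) and~\ref{lem:potential}(1), each round takes
polynomial time.
\end{proof}

\section{Extensions}

We close with two direct extensions and the main questions that remain.

\paragraph{Transition coverage.}
To require that an edge be traversed, subdivide it and make the new vertex
a goal. Theorems~\ref{thm:minmax} and~\ref{thm:tester} therefore apply to
any prescribed set of states and transitions that the tester can cover,
with $n$ the size of this set together with $\vin$. This includes the game
version of the Chinese postman problem.

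\paragraph{Tests that need not return.}
Suppose that from every goal the tester can reset the system at cost at
most $r$. Then the optimal costs with and without the final return differ
by at most $r$. So our bounds carry over, up to constant factors, whenever
a reset costs no more than an optimal test. They do not cover tests without
a return in games where returning is far more expensive.

\paragraph{Open problems.}
The worst ratio $\Cov/B$ lies between $\Omega(\log n)$ and $O(\log^4n)$. The
larger gap concerns efficient play. Theorem~\ref{thm:gap} limits what a
polynomial-time tester can predict about its cost, but
Theorem~\ref{thm:tester} shows that the tester can do much better than it can
predict. Whether a polynomial-time tester can come within a polylogarithmic
factor of the cover time remains open.

\end{document}
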